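# Learning to be safe, with infinitely many actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finitely many actions, a rule that discards the unsafe ones can be wrapped around any learning algorithm and keep its handicap, the number of unsafe trials, bounded in expectation. This paper determines when that remains possible in an arbitrary action space, if one accepts losing a mass $\alpha$ of safe actions. When safe actions never fail, the number of failures can be bounded by a constant, for every $\alpha$, if and only if the regions to be preserved obey a one-sided uniform law of large numbers. The bound holds on every sample path, against adversarial algorithms, and with no model of the environment. For regions of VC dimension $d$, the optimal worst-case number of failures is $\Theta((d/\alpha)\log(1/\alpha))$. When safety is a probabilistic requirement with slack $\epsilon$, the optimal worst-case handicap over $K$ candidate models is $\Theta(\log K/(\alpha\epsilon^2))$, whatever the number of actions. In this case finite VC dimension no longer gives a constant: for fixed $\alpha$, the worst-case handicap over $T$ rounds is $\Theta(d\log T/\epsilon^2)$. Examples with unknown nonlinear systems illustrate the results.

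## I. Introduction

Control theory and statistics certify safety in different senses. Robust control covers every admissible input, but it needs a model. Statistical tools such as Vapnik–Chervonenkis (VC) theory [1] and the scenario approach [2] need only samples, but they conclude that *most* actions in the certified set are safe. The difference matters once that set is handed to a learning algorithm, since an optimizer may settle on the few unsafe actions that the samples missed.

Castellano, Bazerque and Mallada [3] proposed to treat safety as a learning problem of its own. In a multi-armed bandit, their inspector runs a one-sided version of Wald's test [4] on each machine and permanently discards those that fail it. It loses a fraction $\alpha$ of the machines that are safe with some slack, and in exchange the expected handicap is finite. The approach was carried over to finite Markov decision processes in [5]. These methods examine actions one at a time, so their bounds are void when the actions are the initial states of a plant or the gains of a controller.

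Large action spaces are usually handled by assuming smoothness or linearity together with a known safe action [6], [7], or by bounding the Littlestone or eluder dimension [8], [9]. Both dimensions are infinite even when the safe set is an interval with one unknown endpoint.

We show that giving up a mass $\alpha$ of safe actions removes this obstacle. Fix a family of regions, such as all ellipsoids, and require that every region containing only safe actions be preserved up to mass $\alpha$. If safe actions never fail, we construct an inspector under which no algorithm can cause more than $3n+1$ failures. Here $n$ is the number of *random* samples at which no region is underrepresented by more than about $\alpha/4$. We also prove a converse. Learning to be safe in finite time is thus equivalent to the one-sided uniform law of large numbers, the condition that also characterizes consistency of empirical risk minimization [10, Ch. 3]. We then find the optimal exploration-preservation trade-off for VC classes, and treat the case in which safe actions may fail.

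The closest earlier result is due to Goel, Hanneke, Moran and Shetty [11]. For sequential prediction under a known distribution with adversarial injections, they use the shattering of random points to obtain $O(d^2\log T)$ errors and abstentions. Their model is developed further in [12]–[15]. In that model a learner that wrongly rejects a point is corrected and may change its mind. An inspector never hears again from a discarded action and cannot restore it. Hanneke et al. [16] learn from invalid examples, but their learner chooses its own queries and makes the invalid mass small on average. Finite families of inner approximations exist for VC classes [17], but their size is not bounded in terms of $d$ and $\alpha$ alone [18].

Several of our tools are borrowed. The alternative between making progress and discarding goes back to container arguments [19]. Potentials built from fictitious samples appear in [20] and, with Poisson sample sizes, in [21]. Our weight update follows the specialist rule of [22], and our converse is a compression argument [23].

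Section II states the problem. Section III treats flawless machines and Section IV treats machines that may fail. Section V proves the converses and collects the main result. Examples and conclusions are given in Sections VI and VII.

## II. Problem statement

Let $\mathcal X$ be a set of machines with a known probability measure $\nu$, which expresses how much we value keeping them. Machine $x$ returns a Bernoulli variable with unknown mean $\mu_x$, and a zero is a *failure*.

An *inspector* maintains kept sets $\mathcal S_1\supseteq\mathcal S_2\supseteq\cdots$, with intersection $\mathcal S_\infty$. In round $t$ an *operator* either stops or selects $I_t\in\mathcal S_t$, and the inspector observes $I_t$ and its return $X_t$. The operator stands for the wrapped algorithm. It is arbitrary, and may know the means and the whole past. Our inspectors are deterministic, while our lower bounds allow randomized ones.

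As in [3], we consider two notions of safety. In the *flawless* case, $x$ is unsafe if $\mu_x<1$. In the *relaxed* case, $x$ is unsafe if $\mu_x\le\mu$, and we only try to keep machines with $\mu_x\ge\mu+\epsilon$. The figures of merit are

$$\mathrm{Handicap}_t=\sum_{i\le t}\mathbf 1\{I_i\text{ is unsafe}\},\qquad F_t=\sum_{i\le t}\mathbf 1\{X_i=0\},$$

and the *loss* $\nu(h\setminus\mathcal S_\infty)$ of a region $h\subseteq\mathcal X$. A loss of at most $\alpha\in(0,1)$ gives a safety ratio $\nu(h\cap \mathcal S_t)/\nu(h)\ge1-\alpha/\nu(h)$ at all times.

Let $\mathcal H$ be a nonempty family of regions. In the flawless case, an inspector is *$\alpha$-preserving* if, for all means and operators, every $h\in\mathcal H$ made of flawless machines has expected loss at most $\alpha$. The family is a design choice, and the true safe set need not belong to it. Define

$$F^*(\alpha)=\inf_{\alpha\text{-preserving inspectors}}\ \ \sup_{\text{means, operators}}\mathbb E[F_\infty].$$

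We will compare $F^*$ with a statistical quantity. If $\nu_n$ is the empirical measure of $n$ independent draws from $\nu$, let

$$\Delta_n=\mathbb E\sup_{h\in\mathcal H}\big(\nu(h)-\nu_n(h)\big),\qquad n(\alpha)=\min\{n:\Delta_n+n^{-1/2}\le\alpha\}.$$

The *one-sided uniform law of large numbers* is the statement $\Delta_n\to0$.

The VC dimension of $\mathcal H$ is the largest size of a set all of whose subsets are cut out by members of $\mathcal H$. If it is at most $d$, Sauer's lemma says that $\mathcal H$ cuts at most $\sum_{i\le d}\binom ni\le(n+1)^d$ subsets out of any $n$ points.

Logarithms are natural. We take $\mathcal X$ standard Borel, and assume that every family of regions is indexed by a standard Borel parameter with jointly Borel membership. The suprema and near-maximizers below are then universally measurable [24, Ch. 5].

## III. Flawless machines in a general action space

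Discarding only the machine that failed achieves nothing in a continuum, because the operator can move to a neighbor. We must also discard machines that were never tried. Our rule keeps a machine only if its failure would teach us enough.

The inspector stores the family $V\subseteq\mathcal H$ of regions that contain no failed machine, and a measure $\sigma\le\nu$ for the mass it has not yet given up. A failure at $x$ replaces $V$ by $V_x=\{h\in V:x\notin h\}$. Progress is measured by a real function $\Psi(V,\sigma)$, with the convention $\Psi(\emptyset,\sigma)=-\infty$. Fix $m\ge1$ and $0<\eta\le1/4$, and let

$$B(V,\sigma)=\{x:\Psi(V,\sigma)-\Psi(V_x,\sigma)\le\eta\}.$$

We call $\Psi$ a *potential* if it has two properties for nonempty $V$.

- **(P1)** $\Psi(V,\sigma)\ge m(\nu-\sigma)(h)$ for all $h\in V$.
- **(P2)** If a measure $\tau\le\sigma$ has mass $\eta/m$ and is concentrated on $B(V,\sigma)$, then $\Psi(V,\sigma-\tau)\le\Psi(V,\sigma)+2\eta^2$.

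**Algorithm 1: Region Inspector.** Start from $V=\mathcal H$, $\sigma=\nu$, $\mathcal S=\mathcal X$, and repeat:

1. While $B=B(V,\sigma)$ has $\sigma(B)>\eta/m$, set $\sigma\leftarrow\sigma-\frac\eta m\,\frac{\sigma(\,\cdot\,\cap B)}{\sigma(B)}$.
2. Set $\mathcal S\leftarrow\mathcal S\setminus B(V,\sigma)$.
3. Offer $\mathcal S$ to the operator until some machine $x$ fails, and set $V\leftarrow V_x$.
4. If $V=\emptyset$, discard everything and stop.

Step 1 modifies $\sigma$ at most $m/\eta$ times over the whole run. A machine $x$ that fails is discarded before the next round, since from then on $V_x=V$.

**Lemma 1.** *Let $\eta=\alpha/4$, and let $\Psi$ be a potential with $\Psi(\mathcal H,\nu)\le m\eta$. On every sample path, Algorithm 1 has $F_\infty\le3m+1$, and every $h\in\mathcal H$ that contains no failed machine has loss at most $\alpha$.*

*Proof.* Consider the end of Step 2 after $k$ failures, and take $h\in V$. Each failure occurred outside the current set $B$, so it lowered $\Psi$ by more than $\eta$. By (P2), all modifications of $\sigma$ together raised $\Psi$ by at most $2m\eta$. Hence (P1) gives

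$$0\le m(\nu-\sigma)(h)\le3m\eta-k\eta.\tag{1}$$

Thus $k\le3m$ while $V\neq\emptyset$, and at most one more failure can occur.

Each of the $k+1$ executions of Step 2 removed a set of $\sigma$-mass at most $\eta/m$, and $\sigma$ only decreases. Using (1),

$$\nu(h\setminus\mathcal S)\le(\nu-\sigma)(h)+\sigma(\mathcal X\setminus\mathcal S)\le3\eta-\frac{k\eta}m+\frac{(k+1)\eta}m\le\alpha.\qquad\blacksquare$$

### A. Two potentials

Both potentials are expectations over a fictitious Poisson sample, whose machines are never operated. A Poisson process $Z$ with finite intensity measure $\lambda$ consists of a Poisson$(\lambda(\mathcal X))$ number of independent points with law $\lambda/\lambda(\mathcal X)$. We write $Z(h)$ for the number of points in $h$. The sum of independent Poisson processes is Poisson, and the intensities add.

**Lemma 2.** *Let $Z$ have intensity $m\sigma$, and put $G_V(Z)=\sup_{h\in V}\,(m\nu(h)-Z(h))$. Then $\Psi(V,\sigma)=\mathbb E\,G_V(Z)$ is a potential. For integer $m$, it satisfies $\Psi(\mathcal H,\nu)\le m(\Delta_m+m^{-1/2})$.*

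*Proof.* Property (P1) holds because $\mathbb EZ(h)=m\sigma(h)$. For (P2), write $Z=Z'+Y$, where $Z'$ and $Y$ are independent with intensities $m(\sigma-\tau)$ and $m\tau$. The size $|Y|$ is Poisson$(\eta)$. We must show that

$$\mathbb E[G_V(Z')-G_V(Z'+Y)]\le2\eta^2.\tag{2}$$

Fix $x\in B(V,\sigma)$. Since $G_V\ge G_{V_x}$ and $Y$ is empty with probability $e^{-\eta}$,

$$e^{-\eta}\,\mathbb E[G_V(Z')-G_{V_x}(Z')]\le\mathbb E[G_V(Z)-G_{V_x}(Z)]\le\eta.$$

Adding the point $x$ does not affect regions in $V_x$, so $G_V(Z'+\delta_x)\ge G_{V_x}(Z')$. The event $|Y|=1$ therefore contributes at most $\eta e^{-\eta}\cdot\eta e^{\eta}=\eta^2$ to (2). Each added point lowers $G_V$ by at most one, so the event $|Y|\ge2$ contributes at most $\mathbb E[|Y|\,\mathbf 1\{|Y|\ge2\}]=\eta(1-e^{-\eta})\le\eta^2$. This proves (2).

For the last claim, take $Z$ to be the first $|Z|$ terms of an i.i.d. sequence. Then $Z(h)\ge m\nu_m(h)-(m-|Z|)^+$ for all $h$, and $\mathbb E(m-|Z|)^+\le\sqrt m$. ∎

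For VC classes the next potential gives a better dependence on $\alpha$. Let $V/Z$ be the partition of $V$ that groups together the regions containing the same points of $Z$.

**Lemma 3.** *Let $Z$ have intensity $2m\sigma$, and put*

$$w(h)=e^{m(\nu-\sigma)(h)},\qquad\Phi(V,\sigma)=\mathbb E\sum_{C\in V/Z}\ \sup_{h\in C}w(h).$$

*Then $\Psi=\log\Phi$ is a potential. If $\mathcal H$ has VC dimension at most $d$, with $1\le d\le2m$, then $\Psi(\mathcal H,\nu)\le d\log(2em/d)$.*

*Proof.* Property (P1) is immediate. For (P2), write $Z=Z'+Y$ with intensities $2m(\sigma-\tau)$ and $2m\tau$. Let $x$ have law $\tau/\tau(\mathcal X)$, independently of $Z'$. For $C\in V/Z'$ define

$$a_C=\sup\{w(h):h\in C,\ x\in h\},\qquad b_C=\sup\{w(h):h\in C,\ x\notin h\},$$

with $\sup\emptyset=0$. Taking expectations over $Z'$ and $x$, set

$$P=\mathbb E\sum_C\max(a_C,b_C),\quad Q=\mathbb E\sum_C\min(a_C,b_C),\quad R=\mathbb E\sum_C(a_C-b_C)^+.$$

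Subtracting $\tau$ from $\sigma$ multiplies $w(h)$ by $e^{\eta\Pr(x\in h)}\le1+(e^\eta-1)\Pr(x\in h)$. For $h\in C$ we have $w(h)\Pr(x\in h)\le\mathbb E_x\,a_C$. Since $a=\min(a,b)+(a-b)^+$,

$$\Phi(V,\sigma-\tau)\le P+(e^\eta-1)(Q+R).\tag{3}$$

If $Y$ is nonempty, its first point has the law of $x$. The parts into which $Y$ splits $C$ then contribute at least $a_C+b_C$. Hence

$$\Phi(V,\sigma)\ge P+(1-e^{-2\eta})Q.\tag{4}$$

For fixed $x\in B(V,\sigma)$ we have $\Phi(V,\sigma)-\Phi(V_x,\sigma)\le\eta\,\Phi(V,\sigma)$. This difference is the expectation of a nonnegative variable, which equals $\sum_C(a_C-b_C)^+$ when $Y$ is empty. Averaging over $x$,

$$e^{-2\eta}R\le\eta\,\Phi(V,\sigma).\tag{5}$$

For $\eta\le1/4$ one has $e^\eta-1\le1-e^{-2\eta}$ and $(e^\eta-1)e^{2\eta}\le2\eta$. So (3)–(5) give $\Phi(V,\sigma-\tau)\le(1+2\eta^2)\Phi(V,\sigma)$, which implies (P2).

Finally, by Sauer's lemma,

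$$\Phi(\mathcal H,\nu)\le\sum_{i\le d}\mathbb E\binom{|Z|}i=\sum_{i\le d}\frac{(2m)^i}{i!}\le\Big(\frac{2em}d\Big)^d.\qquad\blacksquare$$

These lemmas give our guarantee for flawless machines.

**Theorem 1.** *If $n(\alpha/4)<\infty$, Algorithm 1 can be tuned so that, on every sample path, each $h\in\mathcal H$ made of flawless machines has loss at most $\alpha$, and*

$$F_\infty\le3\,n(\alpha/4)+1.\tag{6}$$

*If $\mathcal H$ has VC dimension at most $d$, with $d\ge1$, the same loss is achieved with*

$$F_\infty\le\frac{24d}\alpha\log\frac{16}\alpha+1.\tag{7}$$

*If all unsafe machines have $\mu_x\le\mu<1$, then also $\mathbb E[\mathrm{Handicap}_\infty]\le\mathbb E[F_\infty]/(1-\mu)$.*

*Proof.* For (6), combine Lemmas 1 and 2 with $m=n(\alpha/4)$. For (7), combine Lemmas 1 and 3 with $m=(8d/\alpha)\ell$, where $\ell=\log(16/\alpha)$. Indeed,

$$d\log(2em/d)=d(\ell+1+\log\ell)\le2d\ell=m\alpha/4.$$

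The last claim holds because each unsafe trial fails with conditional probability at least $1-\mu$. ∎

**Remark.** Some loss is unavoidable. Take the intervals $[0,a]$ under Lebesgue measure on $[0,1]$, with $\alpha=0$. Almost every point to the left of the leftmost failure must be kept. If $\mu_x=\mathbf 1\{x\le1/2\}$, the operator can therefore cause infinitely many failures.

## IV. A sequential ratio test over models

In the relaxed case a single failure is inconclusive, and evidence has to be accumulated. Assume $0<\mu<\mu+\epsilon<1$. Let $f_p$ be the Bernoulli$(p)$ mass function, and let

$$D_H=1-\sum_{y\in\{0,1\}}\sqrt{f_\mu(y)f_{\mu+\epsilon}(y)}\ \ge\ \epsilon^2/2$$

be the squared Hellinger distance between the two limiting laws.

A *model* $\theta$ is a pair of disjoint sets $(h_\theta,u_\theta)$. It is *correct* if $\mu_x\ge\mu+\epsilon$ on $h_\theta$ and $\mu_x\le\mu$ on $u_\theta$. It says nothing about other machines. Let $N_t(u)$ count the trials in $u$ up to round $t$. Then $N_t(u_\theta)$ is the handicap when $u_\theta$ is the unsafe set.

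Suppose first that there are $K\ge2$ models. The inspector keeps weights $w_\theta$ that sum to one, and writes

$$s(x)=\sum_{\theta:\,x\in h_\theta}w_\theta,\qquad r(x)=\sum_{\theta:\,x\in u_\theta}w_\theta.$$

**Algorithm 2: Model Inspector.** Start from $\mathcal S_0=\mathcal X$, $\sigma=\nu$ and equal weights. For $t=1,2,\dots$:

1. While $B=\{x:s(x)\le\eta\}$ has $\sigma(B)>\eta2^{-t}$, let $\tau=\sigma(\,\cdot\,\cap B)/\max\{1,m\sigma(B)\}$, subtract $\tau$ from $\sigma$, multiply each $w_\theta$ by $e^{m\tau(h_\theta)}$, and normalize the weights.
2. Set $\mathcal S_t=\mathcal S_{t-1}\setminus B$, and observe $I_t$ and $X_t$.
3. Let $L=f_\mu(X_t)/f_{\mu+\epsilon}(X_t)$ and $\lambda=s(I_t)/(s(I_t)+r(I_t))$. Multiply $w_\theta$ by
$$\frac1{\lambda+(1-\lambda)\sqrt L}\ \text{ if }I_t\in h_\theta,\qquad\frac{\sqrt L}{\lambda+(1-\lambda)\sqrt L}\ \text{ if }I_t\in u_\theta.$$

Step 1 terminates, since each pass removes a mass of at least $\min\{1/m,\eta2^{-t}\}$. Step 3 preserves the total weight.

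**Lemma 4.** *Let $\theta$ be correct. Given the past and $I_t$, the expected change of $\log(1/w_\theta)$ in Step 3 is at most $-\lambda D_H\mathbf 1\{I_t\in u_\theta\}$.*

*Proof.* If $I_t\in u_\theta$, then $1/w_\theta$ is multiplied by $1-\lambda+\lambda L^{-1/2}$. The mean of $L^{-1/2}$ increases with $\mu_{I_t}$ and equals $1-D_H$ at $\mu_{I_t}=\mu$. So this factor has mean at most $1-\lambda D_H$.

If $I_t\in h_\theta$, the factor is $\lambda+(1-\lambda)L^{1/2}$, which has mean at most one by the symmetric argument. Otherwise the factor is one. Now use $\log z\le z-1$. ∎

**Theorem 2.** *Run Algorithm 2 with $\eta=\alpha/4$ and $m=(\log K)/\eta$. For every operator and every correct model $\theta$,*

$$\mathbb E[N_\infty(u_\theta)]\le\frac{12\log K}{\alpha D_H},\qquad\mathbb E\,\nu(h_\theta\setminus\mathcal S_\infty)\le\alpha.$$

*Proof.* Let $W=\log(1/w_\theta)+m(\nu-\sigma)(h_\theta)$, which starts at $\log K$. A pass through Step 1 changes $W$ by the logarithm of the normalizing constant. Since $e^z\le1+2z$ on $[0,1]$, that constant is at most

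$$1+2m\int s\,d\tau\le e^{2m\eta\,\tau(\mathcal X)}.\tag{8}$$

All passes together thus add at most $2m\eta=2\log K$. Kept machines have $\lambda\ge s(I_t)>\eta$. By Lemma 4 and $w_\theta\le1$, after any round $t$,

$$m\,\mathbb E(\nu-\sigma)(h_\theta)+\eta D_H\,\mathbb E N_t(u_\theta)\le3\log K.\tag{9}$$

This bounds $\mathbb EN_t(u_\theta)$ and gives $\mathbb E(\nu-\sigma)(h_\theta)\le3\eta$. The discarded sets have total $\sigma$-mass at most $\sum_t\eta2^{-t}=\eta$, so $\mathbb E\,\nu(h_\theta\setminus\mathcal S_t)\le4\eta$. Let $t\to\infty$. ∎

**Corollary 1.** *Suppose that $x\mapsto\mu_x$ is uniformly within $\epsilon/8$ of one of $K\ge2$ known functions. Then some inspector has $\mathbb E[\mathrm{Handicap}_\infty]\le96\log K/(\alpha\epsilon^2)$, and expected loss at most $\alpha$ on $\{x:\mu_x\ge\mu+\epsilon\}$.*

*Proof.* To each function $g$ assign $h_g=\{g\ge\mu+7\epsilon/8\}$ and $u_g=\{g\le\mu+\epsilon/8\}$. For the approximating function, these sets contain $\{\mu_x\ge\mu+\epsilon\}$ and $\{\mu_x\le\mu\}$, respectively. They form a correct model for threshold $\mu+\epsilon/4$ and slack $\epsilon/2$. Apply Theorem 2. ∎

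### A. Infinitely many models

Classes with sharp boundaries need not have finite uniform covers. For them, we merge the models that a fictitious sample cannot tell apart.

**Theorem 3.** *Suppose that $\{h_\theta\}$ and $\{u_\theta\}$ both have VC dimension at most $d$, with $d\ge1$. For each horizon $T$ there is an inspector such that, for every operator and every correct model $\theta$,*

$$\mathbb E[N_T(u_\theta)]\le\frac{C\,d\log(2dT/\alpha)}{\alpha D_H},\qquad\mathbb E\,\nu(h_\theta\setminus\mathcal S_T)\le\alpha,$$

*where $C$ is an absolute constant.*

*Proof.* Set $\eta=\alpha/5$, $n=\lceil(4dT^2/\eta)^2\rceil$, $\Lambda=1+2d\log(n+1)$ and $m=\Lambda/\eta$. A model gives each machine one of three labels: in $h_\theta$, in $u_\theta$, or in neither. Given $Z\sim\nu^n$, group the models into cells according to their labels on $Z$ and on the machines operated so far. For a function $v\ge0$ on models, let

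$$\|v\|=\mathbb E_Z\sum_{\text{cells}}\ \sup_{\theta\in\text{cell}}v_\theta.$$

This functional is monotone, homogeneous and subadditive, and $\|v\|\ge\sup v$.

Run Algorithm 2 with $\|\cdot\|$ in place of the sum over models, both in $s,r$ and in the normalization. Let $o(x)$ be the analogue of $s(x)$ and $r(x)$ for the third label, and put $\gamma=s+r+o\ge1$. In Step 2, discard also the set $A_t=\{x:\gamma(x)>1+1/T\}$. After Step 3 the cells are refined by $I_t$ and the total weight becomes $\gamma(I_t)$, so we normalize once more.

We follow the proof of Theorem 2. Initially $W=\log\|1\|\le\Lambda-1$, by Sauer's lemma. The extra normalizations add at most one in total. Inequality (8) holds by subadditivity. Kept machines have $\lambda\ge s/\gamma\ge\eta/2$. Therefore (9) becomes

$$m\,\mathbb E(\nu-\sigma)(h_\theta)+\tfrac12\eta D_H\,\mathbb EN_T(u_\theta)\le3\Lambda.$$

This gives the first claim, and an expected loss of at most $4\eta+\sum_{t\le T}\mathbb E\,\nu(A_t)$. It remains to prove that $\nu(A_t)\le\eta/T$.

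Take any nonempty set of models. Let $g$ be its number of label patterns on $n+1$ points, and $g_i$ the number when point $i$ is omitted. The Loomis–Whitney inequality [25] states that $g^n\le\prod_ig_i$. Together with $g\le(n+2)^{2d}$ and the inequality of arithmetic and geometric means, it yields

$$g\le\frac\kappa{n+1}\sum_ig_i,\qquad\kappa=(n+2)^{2d/(n+1)}\le e^{2d/\sqrt n}\le1+\frac\eta{T^2}.$$

By symmetry, adding one random point to $Z$ multiplies the expected number of patterns by at most $\kappa$.

Now $\|w\|$ is the integral over $z>0$ of the expected number of cells that meet $\{\theta:w_\theta>z\}$. The quantity $\int\gamma\,d\nu$ is the same integral with one more random point. Apply the preceding bound to the models in $\{w_\theta>z\}$ with each given labeling of the operated machines, and add up. This gives $\int\gamma\,d\nu\le\kappa$. Markov's inequality then yields $\nu(A_t)\le T(\kappa-1)\le\eta/T$. ∎

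If the inspector may *repeat* a requested machine finitely many times, an almost sure guarantee follows with no model at all.

**Corollary 2.** *Suppose $\Delta_n\to0$, and let $n_j=\lceil2\epsilon^{-2}\log(4j^2/\alpha)\rceil$. There is an inspector with repeats under which each $h\in\mathcal H$ contained in $\{\mu_x\ge\mu+\epsilon\}$ has expected loss at most $\alpha$. Its handicap is finite with probability one, and $\mathbb E[\mathrm{Handicap}_t]\le(3n(\alpha/8)+2)\,n_t$.*

*Proof.* Run Algorithm 1 at level $\alpha/2$. Operate the $j$-th request $n_j$ times, and report a failure if the average return is below $\mu+\epsilon/2$. By Hoeffding's inequality, a machine with $\mu_x\notin(\mu,\mu+\epsilon)$ is misjudged with probability at most $\alpha/(4j^2)$. These probabilities sum to less than $\alpha/2$, which proves the claim on the loss.

At most $3n(\alpha/8)+1$ requests are reported, and the expected number of unreported unsafe requests is below one. Each request made by time $t$ takes at most $n_t$ trials. ∎

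## V. The limits of learning to be safe

We first show that a small handicap forces a uniform law of large numbers.

**Lemma 5.** *Let $0<p\le1/2$. Suppose that an inspector, possibly with repeats, satisfies $\mathbb E\,\nu(h\setminus\mathcal S_\infty)\le\alpha$ and $\mathbb E[\mathrm{Handicap}_n]\le pn$ for every operator, whenever $\mu_x=\mathbf 1\{x\in h\}$ with $h\in\mathcal H$. Then*

$$\Delta_n\le\alpha+p+\sqrt{\tfrac p2\log\tfrac ep}.$$

*Proof.* Draw $z_1,\dots,z_n$ from $\nu$, independently of the inspector's random seed. Let $h\in\mathcal H$ be any measurable function of this sample, and set $\mu_x=\mathbf 1\{x\in h\}$. The operator goes through the sample in order, and requests $z_i$ if it is kept and lies outside $h$. Let $J$ be the set of requested indices. All trials are unsafe, so $|J|\le\mathrm{Handicap}_n$ and $\mathbb E|J|\le pn$.

For any index set $A$, let $\mathcal S(A)$ be the set kept after the points $(z_i)_{i\in A}$ are requested in order and always fail, skipping those already discarded. Put

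$$Y_A=\sum_{i\notin A}\big(\nu(\mathcal S(A))-\mathbf 1\{z_i\in\mathcal S(A)\}\big).$$

We have $\mathcal S_\infty=\mathcal S(J)$. If $i\notin J$ and $z_i\in\mathcal S_\infty$, then $z_i\in h$. Hence

$$n\big(\nu(h)-\nu_n(h)\big)\le n\,\nu(h\setminus\mathcal S_\infty)+|J|+Y_J.\tag{10}$$

For fixed $A$, the set $\mathcal S(A)$ is independent of $(z_i)_{i\notin A}$. Hoeffding's lemma gives $\mathbb Ee^{\beta Y_A}\le e^{\beta^2n/8}$ for $\beta>0$. Let $\pi(A)=p^{|A|}(1-p)^{n-|A|}$. By Jensen's inequality,

$$\mathbb E[\beta Y_J+\log\pi(J)]\le\log\sum_A\pi(A)\,\mathbb Ee^{\beta Y_A}\le\beta^2n/8.$$

Moreover, $\mathbb E\log(1/\pi(J))\le np\log(e/p)$, because $p\le1/2$ and $\mathbb E|J|\le pn$. Optimizing $\beta$ gives $\mathbb EY_J\le n\sqrt{(p/2)\log(e/p)}$. Take expectations in (10), with $h$ approaching the supremum. ∎

### A. Lines over a finite field

The remaining lower bounds use lines in a finite plane, a classical source of hard VC classes [18]. Let $q\ge q_0=2^{256}$ be a power of two; we have not optimized constants. Take $\mathcal X=\{1,\dots,k\}\times\mathbb F_q^2$ with the uniform measure, so there are $N=kq^2$ machines.

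A parameter $\theta$ selects one nonvertical line in each of the $k$ planes. Let $\mathcal L_\theta$ be the union of these lines. There are $q^{2k}$ such sets, each of mass $1/q$. Two points determine a line, so no three points of one plane are shattered. The sets $\mathcal L_\theta$, and likewise their complements, thus have VC dimension at most $2k$.

**Lemma 6.** *Let $P$ and $P_0$ be joint laws of $\theta$ and a set $R\subseteq\mathcal X$. Under $P_0$, let $\theta$ be uniform and independent of $R$. If $D_{KL}(P\,\|\,P_0)\le(k\log q)/256$, then the event*

$$E=\{\nu(R\mid\mathcal L_\theta)\ge\nu(R)+1/4\}$$

*has $P(E)\le1/8$.*

*Proof.* Work under $P_0$ with $R$ fixed. Let $\xi_i$ be the fraction of the $i$-th line that lies in $R$, minus the fraction of the $i$-th plane that lies in $R$. The values of a random affine function on $\mathbb F_q$ are uniform and pairwise independent. So $\xi_i$ has mean zero and variance at most $1/(4q)$, and Chebyshev's inequality gives $P_0(\xi_i>1/8)\le16/q$.

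The $\xi_i$ are independent and at most one. On $E$, at least $k/8$ of them exceed $1/8$. Therefore $P_0(E)\le2^k(16/q)^{k/8}\le q^{-k/16}$. By data processing,

$$P(E)\le\frac{D_{KL}(P\,\|\,P_0)+\log2}{\log(1/P_0(E))}\le\frac18.\qquad\blacksquare$$

**Lemma 7.** *Let $0<\mu<\mu+\epsilon\le1$.*

*(a) Let $\mu_x=\mu+\epsilon$ on $\mathcal L_\theta$ and $\mu_x=\mu$ elsewhere. Suppose that an inspector has $\mathbb E\,\nu(\mathcal L_\theta\setminus\mathcal S_\infty)\le1/(4q)$ for all $\theta$ and all operators. Then, for some $\theta$ and some operator,*

$$\mathbb E[\mathrm{Handicap}_\infty]\ge\frac14\left\lfloor\frac{kq\log q}{256\,D_{KL}(f_{\mu+\epsilon}\|f_\mu)}\right\rfloor.$$

*(b) Let $\mu_x=\mu$ on $\mathcal L_\theta$ and $\mu_x=\mu+\epsilon<1$ elsewhere, and let $T\ge N$. Suppose that an inspector has $\mathbb E\,\nu(\mathcal L_\theta^c\setminus\mathcal S_T)\le1/4$ for all $\theta$ and all operators. Then, for some $\theta$ and some operator,*

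$$\mathbb E[\mathrm{Handicap}_T]\ge\min\left\{\frac14\left\lfloor\frac TN\right\rfloor,\ \frac{k\log q}{256\,D_{KL}(f_\mu\|f_{\mu+\epsilon})}\right\}.$$

*Proof.* In both parts $\theta$ is uniform, and we use an operator that does not know it. Let $P$ be the law of $\theta$ and the history. Let $P_0$ be their law when the machines in $\mathcal L_\theta$ are given the same mean as all the others. Under $P_0$ the history is independent of $\theta$. By the chain rule, $D_{KL}(P\|P_0)$ is the expected number of trials in $\mathcal L_\theta$ times the divergence in the statement.

(a) Let $n$ be the integer part in the statement. The operator draws $n$ machines from $\nu$, one at a time, and operates those that are kept. At most $n/q$ trials fall in $\mathcal L_\theta$ on average, so Lemma 6 applies to $R=\mathcal S_\infty$. By hypothesis $\mathbb E\,\nu(\mathcal S_\infty\mid\mathcal L_\theta)\ge3/4$, and hence

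$$\mathbb E\,\nu(\mathcal S_\infty)\ge\tfrac34-\tfrac14-\tfrac18=\tfrac38.$$

Each draw is independent of $\theta$ and of the current kept set, which contains $\mathcal S_\infty$. It is therefore kept and unsafe with probability at least $3/8-1/q\ge1/4$.

(b) The operator cycles through the kept machines, so each machine of $\mathcal S_T$ is operated at least $\lfloor T/N\rfloor$ times. Let $R=\mathcal X\setminus\mathcal S_T$, and suppose that the claimed bound fails for every $\theta$.

By Markov's inequality, $\mathcal L_\theta\subseteq R$ with probability at least $3/4$. Likewise, $\nu(R)\le1/2+1/q\le3/4$ with probability at least $1/2$. Hence $P(E)\ge1/4$. But $D_{KL}(P\|P_0)\le(k\log q)/256$, which contradicts Lemma 6. ∎

We can now state the main result. Below, $c$, $C$ and $\alpha_0$ are positive absolute constants.

**Theorem 4.**

*(i) For any $\mathcal X$, $\nu$ and $\mathcal H$, one has $F^*(\alpha)<\infty$ for all $\alpha>0$ if and only if $\Delta_n\to0$. Moreover,*

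$$F^*(\alpha)\le3n(\alpha/4)+1,\qquad n(2\alpha)\le C\,\big(1+F^*(\alpha)\big)\frac{\log(2/\alpha)}{\alpha^2}.$$

*(ii) For $d\ge2$ and $\alpha\le\alpha_0$, the supremum of $F^*(\alpha)$ over all measures and all families of VC dimension at most $d$ is $\Theta\big((d/\alpha)\log(1/\alpha)\big)$.*

*(iii) Let $1/4\le\mu<\mu+\epsilon\le3/4$, $\alpha\le\alpha_0$ and $K\ge\alpha^{-2}$. There is a class of at most $K$ models on which every inspector with the loss guarantee of Theorem 2 has worst-case expected handicap at least $c\log K/(\alpha\epsilon^2)$.*

*(iv) For the same $\mu$ and $\epsilon$, let $d\ge2$, $\alpha\le1/4$ and $T\ge C(d/\epsilon)^4$. There is a class of VC dimension at most $d$ on which every inspector with the loss guarantee of Theorem 3 has worst-case $\mathbb E[\mathrm{Handicap}_T]\ge c\,d\log T/\epsilon^2$.*

*Proof.* (i) Sufficiency and the first inequality follow from Theorem 1. Conversely, suppose $F^*(\alpha)<\infty$. Lemma 5 applies with $p=(1+F^*(\alpha))/n$ as soon as $p\le1/2$. Since $n^{-1/2}\le\sqrt p$, it gives

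$$\Delta_n+n^{-1/2}\le\alpha+3\sqrt{p\log(e/p)}.$$

Thus $\limsup_n\Delta_n\le\alpha$, and necessity follows because $\Delta_n\ge0$. The right side is at most $2\alpha$ once $p\le c\alpha^2/\log(2/\alpha)$, which gives the second inequality.

(ii) The upper bound is (7). For the lower bound, choose a power of two $q\in(1/(8\alpha),1/(4\alpha)]$, and take $k=\lfloor d/2\rfloor$ and $\mathcal H=\{\mathcal L_\theta\}$. Apply Lemma 7(a) with $\mu=\epsilon=1/2$. Half of the unsafe trials fail, in expectation.

(iii) In this range both divergences in Lemma 7 are at most $6\epsilon^2$. Use the same $q$, the models $(\mathcal L_\theta,\mathcal L_\theta^c)$, and $k=\lfloor\log K/(2\log q)\rfloor\ge1$. Then $kq\log q\ge(\log K)/(32\alpha)$, and Lemma 7(a) applies.

(iv) Use the models $(\mathcal L_\theta^c,\mathcal L_\theta)$, with $k=\lfloor d/2\rfloor$ and a power of two $q\in(T^{1/8}/2,T^{1/8}]$. Then $T/N\ge T^{3/4}/d\ge T^{1/4}d/\epsilon^2$, so both terms in Lemma 7(b) are at least $c\,d\log T/\epsilon^2$. ∎

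Parts (iii) and (iv) show that Theorem 2 has the optimal order, and that Theorem 3 has the optimal order for fixed $\alpha$. Parts (ii) and (iv) separate the two notions of safety. VC dimension gives a bound independent of the horizon for flawless machines, but no such bound exists once safe machines may fail.

## VI. Examples

### A. Safe initial states of an unknown plant

Let the machines be the initial states of a closed-loop system, taken in a box of $\mathbb R^n$, and let $\nu$ be normalized volume. A trial fails if the trajectory violates a specification. Let $\mathcal H$ consist of the sets $\{g\le0\}$, where $g$ is a polynomial of degree at most $r$. Its VC dimension is at most $d=\binom{n+r}r$ [24, Ch. 4].

Take as operator any falsifier that exhibits a failure from the kept set whenever one is possible. By (7), it runs out of counterexamples after at most $1+(24d/\alpha)\log(16/\alpha)$ of them. The remaining set contains no unsafe state, and it contains all but mass $\alpha$ of every safe member of $\mathcal H$. We assumed no continuity, margin or model of the dynamics.

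The family of all closed convex sets has infinite VC dimension for $n\ge2$, but it obeys the uniform law of large numbers under $\nu$ [26]. By (6), a bounded number of failures also suffices to preserve every safe closed convex region at once.

### B. Controllers for a nonlinear stochastic system

Consider $y_{j+1}=g_\theta(y_j,a_j)+\zeta_j$, with a known initial law and independent noise $\zeta_j\sim\mathcal N(0,v^2I)$. The parameter $\theta$ lies in the unit ball of $\mathbb R^p$, and $g_\theta$ is $\ell$-Lipschitz in $\theta$, uniformly in the state and input. Let the machines be any family of controllers, possibly with memory. A trial is an episode of $H$ steps, and it fails if a specification is violated.

By the chain rule and Pinsker's inequality, replacing $\theta$ by $\theta'$ changes the success probability of any controller by at most $\ell\sqrt H\,\|\theta-\theta'\|/(2v)$. Covering the unit ball at radius $v\epsilon/(4\ell\sqrt H)$ and applying Corollary 1 gives

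$$\mathbb E[\mathrm{Handicap}_\infty]\le\frac{96\,p}{\alpha\epsilon^2}\log\Big(2+\frac{8\ell\sqrt H}{v\epsilon}\Big).$$

Any policy-search method wrapped by this inspector thus deploys unsafe controllers only finitely often, with probability one.

## VII. Conclusions

We characterized when flawless safety can be learned with a bounded number of failures in an arbitrary action space. The condition is the one-sided uniform law of large numbers, and the sample size it requires controls the number of failures that an adversary can cause. For VC classes the optimal trade-off is $(d/\alpha)\log(1/\alpha)$. Under a probabilistic requirement, finite uniform covers still give a constant expected handicap, while VC classes can force logarithmic growth.

Our inspectors need to know $\nu$, and we make no claim about their computational cost. The exact dependence on $\alpha$ in Theorem 3 remains open, as does the extension to systems that cannot be reset between trials.
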